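\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ML}{\mathcal{ML}}
\newcommand{\MINC}{\mathcal{MINC}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KT}{\mathcal{KT}}
\newcommand{\Tp}{\mathrm{Tp}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\nem}{\triangledown}

\title{The expressive power of modal inclusion logic:\\
a short proof via conjunctions of unary atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

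\begin{abstract}
Hella and Stumpf proved that, over finitely many proposition symbols and under
lax semantics, modal inclusion logic defines exactly those classes of Kripke
models with teams that contain all empty teams and are closed under unions and
under team $k$-bisimulation for some $k$. We give a simpler, self-contained
proof which uses no characteristic formulas of teams. It shows in addition that
each such class is defined by a finite conjunction of unary inclusion atoms
between modal formulas. The corresponding theorem for the nonemptiness operator
follows in a few lines. We also derive the exponential lower bound of Hella and
Stumpf without semantic games.
\end{abstract}

\section{Introduction}

Formulas of modal inclusion logic, $\MINC$, are evaluated in \emph{teams}, that
is, in sets of states of a Kripke model. Besides the operators of basic modal
logic $\ML$, the logic has \emph{inclusion atoms}
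\[
  \alpha_1\ldots\alpha_n\subseteq\beta_1\ldots\beta_n
\]
with arguments from $\ML$. Such an atom asks that each state $w$ of the team
have a \emph{witness} in the team: a state at which $\beta_1,\ldots,\beta_n$
take the truth values that $\alpha_1,\ldots,\alpha_n$ take at $w$.

Team semantics goes back to Hodges \cite{hodges}, its modal version to
V\"a\"an\"anen \cite{vaananen}, and inclusion atoms to Galliani
\cite{galliani}. Adapting the analysis of modal dependence logic by Hella et
al.\ \cite{HLSV}, Hella and Stumpf \cite[Theorem 3.10]{HS} determined the
expressive power of $\MINC$ under lax semantics. Over a finite set of
proposition symbols, a class of models with teams is definable precisely when
it has the following three properties:
\begin{itemize}
\item closure under team $k$-bisimulation for some $k$;
\item closure under unions;
\item the empty team property.
\end{itemize}

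Their proof defines a class by listing its members. Each team receives a
\emph{characteristic formula}, which holds in the teams $k$-bisimilar to it and
in the empty team. This formula has two parts, verified in two lemmas: one part
excludes unwanted states, and the other uses inclusion atoms to force the
wanted states to occur. The class is then defined by the team disjunction of
these formulas. The simplest version of this proof that we know is due to
Anttila, H\"aggblom and Yang \cite[Section 3]{AHY}, who need only atoms of the
form $\top\subseteq\alpha$ in the second part. Yang \cite{yang} follows the
same plan for propositional inclusion logic, and H\"aggblom \cite{haggblom}
uses disjunctions over teams for upward closed properties.

In this paper we define a class by the rules that its members obey. If $\beta$
entails $\alpha$, then the unary atom $\beta\subseteq\alpha$ says exactly this:
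\begin{quote}
if $\alpha$ holds throughout the team, then so does $\beta$.
\end{quote}
For each $\alpha$ of modal depth at most $k$, let $\alpha^\circ$ describe, up
to $k$-bisimilarity, the states of those teams in the class throughout which
$\alpha$ holds. A class with the three properties is then defined by
\[
  \bigwedge_\alpha\,(\alpha^\circ\subseteq\alpha),
\]
and the verification takes a few lines. The characteristic formulas of teams
disappear, together with their two lemmas and their exceptions for the empty
team. Neither the team clause for disjunction nor the flatness of $\ML$ is
needed in this direction. The conclusion is also stronger, since every formula
of $\MINC$ turns out to be equivalent to a conjunction of unary atoms. We have
not found this normal form in the literature.

For the other direction, \cite{HS} uses three inductions and a transfer lemma
for team bisimulation from \cite{HLSV}. We replace these by one induction, of
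which the three properties are special cases. Sections 2 and 3 contain the
whole proof, including the classical facts about Hintikka formulas. Sections 4
and 5 treat the other two main results of \cite{HS}, which concern the
nonemptiness operator $\nem$.

Several ingredients come from earlier work. Our formula is the dual of the
classical description of a closure system by its implications
\cite{armstrong,wild}. Passing to the largest subteam with a union closed
property is familiar from first-order inclusion logic \cite{GH}, and
conjunctive normal forms are known for downward closed team logics \cite{YV}.
Yang \cite{yang} decomposes an inclusion atom into a conjunction of conditional
existence statements; see also \cite[Lemma 2.7]{AHY}. What we add is that,
conversely, each rule needed to describe a class is a single unary atom.

\section{Definitions and preliminaries}

In this section we fix the semantics, restate bisimulation in terms of types,
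and recall the closure properties. Throughout, $\Phi$ is a finite set of
proposition symbols. We take $\Phi$ to be nonempty, as otherwise $\ML$ has no
formulas.

\subsection{Syntax and semantics}

The formulas of $\ML$ are built from the literals $p$ and $\neg p$, $p\in\Phi$,
by $\land$, $\lor$, $\Diamond$ and $\Box$. The empty disjunction stands for
$p\land\neg p$ and the empty conjunction for $p\lor\neg p$. In all logics
below, the \emph{modal depth} $\md(\varphi)$ is the greatest nesting depth of
$\Diamond$ and $\Box$ in $\varphi$, occurrences inside inclusion atoms
included.

Let $K=(W,R,V)$ be a Kripke model over $\Phi$. For a state $w\in W$ and
$\alpha\in\ML$, the notation $K,w\models\alpha$ refers to ordinary Kripke
semantics. A \emph{team} is a set $T\subseteq W$. We write $R[w]$ for the set
of successors of $w$, and $R[T]=\bigcup_{w\in T}R[w]$. The notation $T[R]S$
means that $S\subseteq R[T]$ and that every state of $T$ has a successor in
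$S$.

\begin{definition}
The \emph{lax team semantics}, which is used throughout, has the clauses
\begin{align*}
K,T&\models\ell &&\iff&& K,w\models\ell\text{ for all }w\in T
      \quad(\ell\text{ a literal}),\\
K,T&\models\psi\land\theta &&\iff&& K,T\models\psi\text{ and }K,T\models\theta,\\
K,T&\models\psi\lor\theta &&\iff&& T=A\cup B\text{ for some }A,B\text{ with }
      K,A\models\psi\text{ and }K,B\models\theta,\\
K,T&\models\Diamond\psi &&\iff&& K,S\models\psi\text{ for some }S
      \text{ with }T[R]S,\\
K,T&\models\Box\psi &&\iff&& K,R[T]\models\psi.
\end{align*}
\end{definition}

\subsection{Bisimulation and types}

Two states, possibly of different models, are \emph{$0$-bisimilar} if they
satisfy the same proposition symbols. They are \emph{$(k+1)$-bisimilar} if, in
addition, each successor of either one is $k$-bisimilar to a successor of the
other. Two teams are \emph{team $k$-bisimilar} if each state of either one is
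$k$-bisimilar to a state of the other.

\begin{definition}
The \emph{$k$-type} $\tau_k(w)$ of a state $w$ of $K=(W,R,V)$ is given by
\[
  \tau_0(w)=\{p\in\Phi\mid w\in V(p)\},\qquad
  \tau_{k+1}(w)=\bigl(\tau_0(w),\,\tau_k[R[w]]\bigr),
\]
where $\tau_k[T]=\{\tau_k(w)\mid w\in T\}$. The model is suppressed in the
notation. All $k$-types belong to the finite set $\Tp_k$, where
$\Tp_0=\cP(\Phi)$ and $\Tp_{k+1}=\cP(\Phi)\times\cP(\Tp_k)$.
\end{definition}

Comparing the two recursions, we see that states are $k$-bisimilar exactly when
their $k$-types are equal. Hence $T$ and $T'$ are team $k$-bisimilar exactly
when $\tau_k[T]=\tau_k[T']$. The following facts about ordinary modal logic are
standard \cite{GO}.

\begin{proposition}\label{types}
\begin{enumerate}[(a)]
\item States with the same $k$-type satisfy the same $\ML$-formulas of depth at
most $k$.
\item For each $X\subseteq\Tp_k$ there is an $\ML$-formula $\chi_X$ which is
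true at exactly the states whose $k$-type is in $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows by induction on the formula, since a $k$-type records the true
proposition symbols and, if $k>0$, the $(k-1)$-types of the successors. For
(b), define the Hintikka formulas
\[
  \delta_P=\bigwedge_{p\in P}p\land\bigwedge_{p\in\Phi\setminus P}\neg p,
  \qquad
  \delta_{(P,Z)}=\delta_P\land\bigwedge_{t\in Z}\Diamond\delta_t
      \land\Box\bigvee_{t\in Z}\delta_t .
\]
By induction on $k$, for $t\in\Tp_k$ the formula $\delta_t$ is true at exactly
the states of $k$-type $t$. Put $\chi_X=\bigvee_{t\in X}\delta_t$.
\end{proof}

For a team $T$ and $X\subseteq\Tp_k$, let $T|X=\{w\in T\mid\tau_k(w)\in X\}$.
This is the usual way of carrying subteams across a bisimulation
\cite{HLSV,HS}. Directly from the definition,
\begin{equation}\label{restrict}
  X\subseteq\tau_k[T]\quad\Longrightarrow\quad\tau_k[T|X]=X.
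\end{equation}

\subsection{Closure properties}

Let $\KT(\Phi)$ be the class of all pairs $(K,T)$ of a model over $\Phi$ and a
team of that model. A formula \emph{defines} the class of pairs that satisfy
it. A class $\cK\subseteq\KT(\Phi)$
\begin{itemize}
\item is \emph{closed under team $k$-bisimulation} if $(K,T)\in\cK$ and
$\tau_k[T]=\tau_k[T']$ imply $(K',T')\in\cK$;
\item is \emph{closed under unions} if $(K,\bigcup_{i\in I}T_i)\in\cK$ whenever
$I\neq\emptyset$ and $(K,T_i)\in\cK$ for all $i\in I$;
\item has the \emph{empty team property} if $(K,\emptyset)\in\cK$ for all $K$.
\end{itemize}

\section{Modal inclusion logic}

In this section we prove the characterisation of $\MINC$.

\begin{definition}
The formulas of $\MINC$ are built by $\land$, $\lor$, $\Diamond$ and $\Box$
from literals and inclusion atoms
$\alpha_1\ldots\alpha_n\subseteq\beta_1\ldots\beta_n$, where all
$\alpha_j,\beta_j$ are in $\ML$. Given such an atom, a state $v$ is a
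\emph{witness} for a state $w$ if
\[
  K,w\models\alpha_j\iff K,v\models\beta_j\qquad\text{for }j=1,\ldots,n.
\]
The atom holds in $(K,T)$ if every $w\in T$ has a witness in $T$. It is
\emph{unary} if $n=1$.
\end{definition}

We first establish the three closure properties simultaneously.

\begin{proposition}\label{closure}
Let $\varphi\in\MINC$ and $k\geq\md(\varphi)$. Suppose that
$K_i,T_i\models\varphi$ for all $i$ in a possibly empty set $I$, and that
$(K,T)$ is such that
\[
  \tau_k[T]=\bigcup_{i\in I}\tau_k[T_i].
\]
Then $K,T\models\varphi$.
\end{proposition}

\begin{proof}
Let $R$ and $R_i$ be the accessibility relations of $K$ and $K_i$. If $k>0$,
taking the union of the second components of the types on each side of the
hypothesis gives
\begin{equation}\label{succ}
  \tau_{k-1}[R[T]]=\bigcup_{i\in I}\tau_{k-1}[R_i[T_i]].
\end{equation}
We use induction on $\varphi$, for all $k\geq\md(\varphi)$ at once.
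\begin{enumerate}[-]
\item Let $\varphi$ be a literal. Each $w\in T$ has the type of a state in some
$T_i$, and so satisfies $\varphi$.

\item Let $\varphi$ be an inclusion atom and $w\in T$. Choose $w'$ in some
$T_i$ with the type of $w$, a witness $v'\in T_i$ for $w'$, and $v\in T$ with
the type of $v'$. By Proposition \ref{types}(a), $v$ is a witness for $w$.

\item For $\varphi=\psi\land\theta$, apply the induction hypothesis to both
conjuncts.

\item For $\varphi=\psi\lor\theta$, write $T_i=A_i\cup B_i$ with
$K_i,A_i\models\psi$ and $K_i,B_i\models\theta$. Put $X=\bigcup_i\tau_k[A_i]$
and $Y=\bigcup_i\tau_k[B_i]$. Then $X\cup Y=\tau_k[T]$, so $T=(T|X)\cup(T|Y)$.
By \eqref{restrict} and the induction hypothesis, these two subteams satisfy
$\psi$ and $\theta$, respectively.

\item For $\varphi=\Box\psi$, apply the induction hypothesis to \eqref{succ}.

\item For $\varphi=\Diamond\psi$, choose $S_i$ with $T_i[R_i]S_i$ and
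$K_i,S_i\models\psi$. Put $X=\bigcup_i\tau_{k-1}[S_i]$ and $S=R[T]|X$. By
\eqref{succ} and \eqref{restrict} we have $\tau_{k-1}[S]=X$, so
$K,S\models\psi$ by the induction hypothesis. Each $w\in T$ has the $k$-type of
a state in some $T_i$, and that state has a successor in $S_i$. Hence $w$ has a
successor with $(k-1)$-type in $X$. Thus $T[R]S$.\qedhere
\end{enumerate}
\end{proof}

The converse rests on the following reading of a unary atom.

\begin{lemma}\label{rule}
Let $Y\subseteq X\subseteq\Tp_k$. The atom $(\chi_Y\subseteq\chi_X)$ holds in
$(K,T)$ if and only if
\begin{equation}\label{implication}
  \tau_k[T]\subseteq X\quad\Longrightarrow\quad\tau_k[T]\subseteq Y.
\end{equation}
\end{lemma}

\begin{proof}
A state with type in $Y$ satisfies both formulas, so it is its own witness. The
witnesses for a state with type outside $Y$ are the states with type outside
$X$. Thus the atom fails exactly when $T$ has a state with type outside $Y$ but
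none with type outside $X$.
\end{proof}

We can now prove the characterisation. The equivalence of (i) and (ii) is the
theorem of Hella and Stumpf.

\begin{theorem}\label{main}
Let $\Phi$ be finite and nonempty. For $\cK\subseteq\KT(\Phi)$ the following
are equivalent:
\begin{enumerate}[(i)]
\item $\cK$ is definable in $\MINC$;
\item $\cK$ has the empty team property, is closed under unions, and is closed
under team $k$-bisimulation for some $k\in\mathbb{N}$;
\item $\cK$ is definable by a finite conjunction of unary inclusion atoms.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). To get (ii) from (i), apply Proposition
\ref{closure} with $I=\emptyset$ for the empty team property, with $K_i=K$ and
$T=\bigcup_iT_i$ for unions, and with $|I|=1$ for bisimulation.

Assume (ii). Let $\cF=\{\tau_k[T]\mid(K,T)\in\cK\}$, and put
\[
  X^\circ=\bigcup\{Y\in\cF\mid Y\subseteq X\},\qquad
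  \varphi=\bigwedge_{X\subseteq\Tp_k}(\chi_{X^\circ}\subseteq\chi_X).
\]
Since $X^\circ\subseteq X$, Lemma \ref{rule} applies to every conjunct.

Let $(K,T)\in\cK$. Whenever $\tau_k[T]\subseteq X$, the set $\tau_k[T]$ is one
of those whose union is $X^\circ$, so $\tau_k[T]\subseteq X^\circ$. Hence
$K,T\models\varphi$.

Conversely, let $K,T\models\varphi$. The conjunct for $X=\tau_k[T]$ gives
$\tau_k[T]\subseteq X^\circ$, and therefore
\[
  T=\bigcup\{\,T|Y \;:\; Y\in\cF,\ Y\subseteq X\,\}.
\]
This family is nonempty, because $\emptyset\in\cF$ by the empty team property.
For each of its members, $\tau_k[T|Y]=Y\in\cF$ by \eqref{restrict}, so
$(K,T|Y)\in\cK$ by closure under team $k$-bisimulation. Closure under unions
gives $(K,T)\in\cK$.
\end{proof}

\section{The nonemptiness operator}

In this section we adapt the proof to the second logic considered in \cite{HS}.

\begin{definition}
The logic $\ML(\nem)$ adds to the formation rules of $\ML$ a unary operator
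$\nem$, where $K,T\models\nem\psi$ holds if $T$ is empty or some nonempty
subteam of $T$ satisfies $\psi$.
\end{definition}

Here we need the well-known \emph{flatness} of $\ML$ \cite[Proposition
2.5]{HLSV}: a team satisfies $\alpha\in\ML$ exactly when all its states do.
This is an induction on $\alpha$. For a disjunction one splits the team into
the states satisfying each disjunct, and for $\Diamond\beta$ one takes all
successors that satisfy $\beta$.

\begin{theorem}[{\cite[Theorem 4.8]{HS}}]\label{nonempty}
Let $\Phi$ be finite and nonempty. A class $\cK\subseteq\KT(\Phi)$ is definable
in $\ML(\nem)$ if and only if it satisfies condition (ii) of Theorem
\ref{main}.
\end{theorem}

\begin{proof}
For necessity, we add the case $\varphi=\nem\psi$ to the induction in
Proposition \ref{closure}. We may assume $T\neq\emptyset$. Then some $T_i$ is
nonempty, and so has a nonempty subteam $S$ satisfying $\psi$. By
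\eqref{restrict} and the induction hypothesis, $T|\tau_k[S]$ is a nonempty
subteam of $T$ satisfying $\psi$.

For sufficiency, by the proof of Theorem \ref{main} it is enough to express
\eqref{implication} in $\ML(\nem)$. This is done by
\[
  \chi_Y\lor\nem\chi_{\Tp_k\setminus X}.
\]
Indeed, by flatness, the split $T\cup\emptyset$ verifies this formula if
$\tau_k[T]\subseteq Y$, and the split $\emptyset\cup T$ verifies it if
$\tau_k[T]\not\subseteq X$. Conversely, let $T=A\cup B$ be a verifying split.
If $B=\emptyset$, then $\tau_k[T]\subseteq Y$. Otherwise $B$ contains a state
with type outside $X$, so $\tau_k[T]\not\subseteq X$.
\end{proof}

\begin{corollary}
The logics $\MINC$ and $\ML(\nem)$ define the same classes.
\end{corollary}

\section{The size of the translation}

Hella and Stumpf bound the size of a translation into $\ML(\nem)$ from below by
deleting a state from a winning strategy in a semantic game. We keep their
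example, but replace the game by a direct induction. It is modelled on
Galliani's bound on the size of a satisfying subteam for bounded upwards closed
dependencies \cite[Section 6]{upwards}. Let $\occ(\varphi)$ be the number of
occurrences of $\nem$ in $\varphi$.

\begin{lemma}\label{core}
Let $\varphi\in\ML(\nem)$ and $K,T\models\varphi$. There is $C\subseteq T$ with
$|C|\leq\occ(\varphi)$ such that $K,S\models\varphi$ whenever
$C\subseteq S\subseteq T$.
\end{lemma}

\begin{proof}
Call such a set $C$ a \emph{core} of $T$ for $\varphi$. We use induction on
$\varphi$.
\begin{enumerate}[-]
\item For a literal take $C=\emptyset$. For a conjunction take the union of
cores for the two conjuncts.

\item For $\psi\lor\theta$, verified by $T=A\cup B$, take the union of a core
of $A$ for $\psi$ and a core of $B$ for $\theta$. Then
$S=(S\cap A)\cup(S\cap B)$ is a verifying split.

\item For $\nem\psi$ take $C=\emptyset$ if $T=\emptyset$. Otherwise choose a
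nonempty $U\subseteq T$ satisfying $\psi$, and add one state of $U$ to a core
of $U$ for $\psi$. The resulting set $C$ is nonempty and satisfies $\psi$.

\item For $\Box\psi$ let $U=R[T]$, and for $\Diamond\psi$ choose $U$ satisfying
$\psi$ with $T[R]U$. Let $D$ be a core of $U$ for $\psi$, and form $C$ by
choosing a predecessor in $T$ for each state of $D$. If
$C\subseteq S\subseteq T$, then $U'=U\cap R[S]$ lies between $D$ and $U$, so it
satisfies $\psi$. In the first case $U'=R[S]$, and in the second
$S[R]U'$.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[{\cite[Section 5]{HS}}]
Let $n\geq1$ and let $p_1,\ldots,p_n,q_1,\ldots,q_n\in\Phi$ be distinct. If
$\varphi\in\ML(\nem)$ is equivalent to $p_1\ldots p_n\subseteq q_1\ldots q_n$,
then $\occ(\varphi)\geq2^n$.
\end{theorem}

\begin{proof}
Take a model whose states are the integers modulo $2^n$, with any accessibility
relation. At the state $j$, let $p_1\ldots p_n$ spell $j$ in binary and let
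$q_1\ldots q_n$ spell $j+1$. The only witness for $j+1$ is $j$. So the team $T$
of all states satisfies the atom, but no team $T\setminus\{j\}$ does. The set
$C$ of Lemma \ref{core} must therefore be $T$.
\end{proof}

\section{Concluding remarks}

We proved the characterisation of $\MINC$ by one induction and one conjunction
of unary atoms. Hella and Stumpf observed that unary atoms suffice when they
may occur under the other connectives. Theorem \ref{main} shows that
conjunction is the only connective needed outside the atoms.

This normal form relies on allowing arbitrary $\ML$-formulas as arguments of
atoms, as in \cite{HS}. It is not meant to be succinct, since it has one
conjunct for each set of $k$-types, although those with $X^\circ=X$ may be
dropped. It would be interesting to know how many unary atoms are needed, as a
function of the length of a $\MINC$-formula, to write it as such a conjunction.

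\end{document}
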